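\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{rem}[defn]{Remark}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{theorem}[defn]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\fk}{\mathfrak}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Velocity Turnpikes with Prescribed Endpoints for Arbitrary Connected Symmetry Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a control system with a Lie group symmetry should travel along a trim primitive if the horizon is long and both boundary states are fixed. We assume compact constraints on velocities and inputs, controllability in bounded time, and a controllable linearization along the trim. For every connected matrix group, the near-optimal solutions have a measure velocity turnpike at a trim if and only if all real characters of the group are constant along the trim and the problem is strictly dissipative with a storage function that is invariant up to a character. For an arbitrary connected Lie group, a strictly dissipative trim is a turnpike if and only if all continuous homogeneous quasimorphisms vanish on it. The proofs rest on a dichotomy: the energy needed to bend a one-parameter subgroup into a loop of duration $T$ is either bounded or linear in $T$. Examples show that pointwise estimates can fail, and that dissipativity is not necessary on the universal cover of $\mathrm{SL}_2(\R)$.
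\end{abstract}

\section{Introduction}

A mechanical system with a symmetry has distinguished motions along which it moves by the group action alone, with constant body velocity and constant input. These trim primitives are the building blocks of the motion planner in \cite{FDF}. Faulwasser, Fla\ss{}kamp, Ober-Bl\"obaum and Worthmann \cite{FFOW} asked when it is optimal to use them. They phrased the answer as a velocity turnpike property, a notion from \cite{FFOW19}, and proposed strict dissipativity as a sufficient condition. Their symmetry group consists of translations, and they left two problems open: general symmetries and converse results.

For steady states, the link between turnpikes and dissipativity is well understood \cite{FKJB}. In discrete time and under controllability assumptions, strict dissipativity is equivalent to the turnpike property of near-optimal solutions \cite{GM}. For trims, manifold turnpikes of systems with cyclic variables are studied in \cite{FFOSW}. Prescribed terminal values of the group variable are treated for abelian groups in \cite{Trelat,MOW}. Non-abelian groups appear in \cite{FMOW}, where an exponential trim turnpike is derived from the problem reduced to the quotient space. We know of no earlier necessary and sufficient condition for a non-abelian group with prescribed terminal configuration.

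The terminal configuration is the main difficulty, because it cannot be seen in the quotient. A trim may drift away for the whole horizon, and the drift has to be undone at a cost that stays bounded. On a line this is impossible. A car in the plane can do it by driving along a large circle. On other groups the drift may be central, or it may amplify every perturbation exponentially.

The present paper shows that there is just one obstruction on any connected Lie group: a continuous homogeneous quasimorphism that grows along the trim (Theorem~\ref{thm:closing}). On matrix groups these are simply the real characters. Under the regularity and controllability assumptions of Section~\ref{sec:pre}, we then decide for every connected Lie group whether a strictly dissipative trim is a turnpike. For every connected matrix group we also prove the converse, for near-optimal solutions (Theorem~\ref{thm:main}).

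We borrow several ideas. Near-optimal solutions are used as in \cite{GM}, and storage functions are constructed as in \cite{Willems}. Functions that are invariant up to a character occur in weak KAM theory \cite{FM}. Bounded products of conjugates in Lie groups are studied in \cite{KLM}; they do not suffice here, as a central drift shows. The Lie-theoretic tools are credited where they are used.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states both theorems and deduces the characterization from the closing theorem, which is proved in Section~\ref{sec:closing}. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Mechanics and Symmetry}

Let $G$ be a connected Lie group with identity $e$, Lie algebra $\fk g$ and a left-invariant Riemannian distance $d$. We consider
\begin{equation}\label{eq:sys}
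\dot q=q\,\xi(v,u),\qquad \dot v=f(v,u),\qquad z=(v,u)\in\mathbb V\times\mathbb U .
\end{equation}
Here $q\in G$ is the configuration, and $v$ collects body velocities and shape variables. The sets $\mathbb V$ and $\mathbb U$ are compact subsets of Euclidean spaces, and the $\fk g$-valued map $\xi$ and the map $f$ are of class $C^2$. A solution with measurable input that satisfies the constraints is called a \emph{process}. Left translates of processes are processes. The systems in \cite{FFOW} have an additive vector group $G$ and $\xi=v$.

A \emph{trim} is a point $\bar z=(\bar v,\bar u)\in\mathbb V\times\mathbb U$ with $f(\bar z)=0$. It generates the motion $q(0)\exp(t\bar\xi)$, where $\bar\xi=\xi(\bar z)$.

A \emph{character} is a continuous homomorphism $\chi:G\to\R$. A \emph{quasimorphism} will always be a continuous function $\rho:G\to\R$ with $\rho(g^k)=k\rho(g)$ for $k\in\mathbb Z$ and with finite defect $\sup_{g,h}|\rho(gh)-\rho(g)-\rho(h)|$. Quasimorphisms are conjugation invariant, restrict to homomorphisms on amenable subgroups, and vanish on every subgroup on which they are bounded \cite{Calegari}.

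\begin{defn}[Balanced velocity, tame group]
An element $X\in\fk g$ is \emph{balanced} if $\rho(\exp X)=0$ for every quasimorphism $\rho$. The group $G$ is \emph{tame} if every quasimorphism is a character.
\end{defn}

In a tame group, the balanced elements form the linear space $\bigcap_\chi\ker \dd\chi$, which contains $[\fk g,\fk g]$.

We use standard structure theory \cite{Knapp}. Let $\fk g=\fk s\oplus\fk r$ be a Levi decomposition, and let $\fk s=\fk k_0\oplus\fk a\oplus\fk u$ be an Iwasawa decomposition, with the compact factors included in $\fk k_0$. The corresponding analytic subgroups satisfy $G=SR$ and $S=K_0AU$. Every quasimorphism of $S$ vanishes on $AU$: it is a homomorphism there, so it vanishes on $U$, and it is Weyl invariant on $A$. The next lemma is known, cf.~\cite{BH}.

\begin{lemma}\label{lem:tame}
If $S$ has finite center, in particular if $G$ is a matrix group or solvable, then $G$ is tame. If $G$ is not tame, some element of $[\fk g,\fk g]$ is not balanced.
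\end{lemma}
\begin{proof}
Suppose that a quasimorphism $\rho$ vanishes on $K_0=\exp\fk k_0$. Then it is bounded on $S$, hence zero on $S$. On $R$ it is a conjugation-invariant homomorphism. So $sr\mapsto\rho(r)$ is a well-defined homomorphism at bounded distance from $\rho$, and therefore equals $\rho$. This gives the second claim. It also gives the first, because $K_0$ is compact when $S$ has finite center.
\end{proof}

\subsection{Turnpikes in Optimal Control}

Let the stage cost $\ell(v,u)$ be of class $C^2$, and put $\bar\ell=\ell(\bar z)$. For boundary states $x_0,x_1\in G\times\mathbb V$ that do not depend on $T$, we consider the Optimal Control Problem (OCP)
\begin{equation}\label{eq:ocp}
\text{minimize } J=\int_0^T\ell(v,u)\,\dd t\quad\text{over all processes from $x_0$ to $x_1$ of duration $T$.}
\end{equation}
Its value is $V_T$. A feasible process is \emph{$\delta$-optimal} if $J\le V_T+\delta$. For any process, let $\Theta(\varepsilon)=\{t:|z(t)-\bar z|>\varepsilon\}$, and let $\mu$ denote Lebesgue measure.

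\begin{defn}[Velocity turnpike]\label{def:tp}
The OCP has a \emph{velocity turnpike} at $\bar z$ if for all $\delta,\varepsilon>0$ there is $\nu<\infty$ such that $\mu[\Theta(\varepsilon)]\le\nu$ for every $T$ and every $\delta$-optimal process.
\end{defn}

\begin{defn}[Dissipativity]
The OCP is \emph{strictly dissipative} at $\bar z$ if there are a character $\chi$, a bounded function $s:\mathbb V\to\R$ and a continuous, strictly increasing function $\alpha$ with $\alpha(0)=0$ such that $\mathcal S(q,v)=\chi(q)+s(v)$ satisfies
\begin{equation}\label{eq:diss}
\mathcal S(q(T),v(T))-\mathcal S(q(0),v(0))\le\int_0^T \ell(z)-\bar\ell-\alpha(|z-\bar z|)\,\dd t
\end{equation}
along every process. It is \emph{dissipative} if this holds with $\alpha\equiv0$.
\end{defn}

The following assumptions are in force throughout Section~\ref{sec:main}.
\begin{itemize}
\item[(A1)] The trim $\bar z$ is interior to $\mathbb V\times\mathbb U$, and the linearization along it,
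\[
\dot y=-[\bar\xi,y]+\xi_v(\bar z)\,\delta v+\xi_u(\bar z)\,\delta u,\qquad \delta\dot v=f_v(\bar z)\,\delta v+f_u(\bar z)\,\delta u,
\]
satisfies the Kalman rank condition.
\item[(A2)] For every compact $\mathcal K\subset G$, any two states in $\mathcal K\times\mathbb V$ are joined by a process whose duration is bounded in terms of $\mathcal K$.
\end{itemize}
Both hold for the \emph{fully actuated system} $\dot q=qv$, $\dot v=u$, if $\mathbb V=\mathbb U$ is a large ball in $\fk g$ centered at $0$. They also allow underactuated systems, see Section~\ref{sec:ex}. No convexity is assumed.

\section{Velocity Turnpikes and Dissipativity}\label{sec:main}

\begin{theorem}[Characterization of velocity turnpikes]\label{thm:main}
Assume (A1) and (A2), and fix any $x_0,x_1$.
\begin{itemize}
\item[(a)] Let $G$ be any connected Lie group, and let the OCP be strictly dissipative at $\bar z$. It has a velocity turnpike at $\bar z$ if and only if $\bar\xi$ is balanced. In that case $V_T\le T\bar\ell+C$ for large $T$, and one can take $\nu=(C+\delta)/\alpha(\varepsilon)$, with $C$ uniform on compact sets of boundary states.
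\item[(b)] Let $G$ be tame, for instance a matrix group. The OCP has a velocity turnpike at $\bar z$ if and only if it is strictly dissipative at $\bar z$ and $\dd\chi(\bar\xi)=0$ for every character $\chi$.
\item[(c)] Let $G$ be tame and $\bar\xi$ balanced. Then the following are equivalent: dissipativity at $\bar z$; $V_T/T\to\bar\ell$; and $V_T=T\bar\ell+O(1)$ as $T\to\infty$.
\item[(d)] If $G$ is not tame, the equivalence in (b) fails for some OCP with symmetry group $G$ that satisfies (A1) and (A2).
\end{itemize}
\end{theorem}

The key step concerns the group alone. For $X\in\fk g$, $g\in G$ and $k\ge1$, define the \emph{closing energy}
\[
\mathcal E_k(X,g)=\inf\Big\{\sum_{j=1}^k d(b_j,\exp X)^2:\ b_1b_2\cdots b_k=g\Big\}.
\]

\begin{theorem}[Closing of trims]\label{thm:closing}
Let $G$ be a connected Lie group and $X\in\fk g$.
\begin{itemize}
\item[(a)] If $X$ is balanced, then $\sup_k\mathcal E_k(X,g)<\infty$ for every $g$.
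\item[(b)] If $X$ is not balanced, then $\liminf_k\mathcal E_k(X,g)/k>0$ for every $g$.
\item[(c)] If $X$ is balanced and $G$ is tame, then $\sup_{g\in G}\limsup_k\mathcal E_k(X,g)<\infty$.
\end{itemize}
\end{theorem}

Part (c) says that any displacement can be undone at one fixed cost, given enough time. This is what makes the converse work.

To pass from curves to products we use the following estimate. If $\gamma^{-1}\dot\gamma=X+w$ on $[0,1]$, then
\begin{equation}\label{eq:sample}
d\big(\gamma(0)^{-1}\gamma(1),\exp X\big)^2\le C_X\int_0^1|w|^2\,\dd t ,
\end{equation}
because $\gamma(t)\exp(-tX)$ has velocity $\Ad_{\exp tX}w$. Two lemmas take us back from products to processes.

\begin{lemma}\label{lem:steer}
(i) There are $h>0$, an open neighborhood $O$ of $0\in\fk g$ and a $C^2$ function $c:O\to\R$ with $c(0)=0$ and the following properties. The map $X\mapsto\exp h(\bar\xi+X)$ is a diffeomorphism of $O$ onto an open set. For each $X\in O$ there is a process of duration $h$, called a \emph{gait}, from $(e,\bar v)$ to $(\exp h(\bar\xi+X),\bar v)$ with cost $h(\bar\ell+c(X))$.

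(ii) For every compact $\mathcal K\subset G$ there is $\tau$ such that any two states in $\mathcal K\times\mathbb V$ are joined by a process of any prescribed duration $\ge\tau$.
\end{lemma}
\begin{proof}
(i) Choose $h$ such that $\exp$ is regular at $h\bar\xi$. By (A1), the time-$h$ endpoint map has an invertible derivative at $\bar u$ on some finite-dimensional space of bounded input variations. Apply the inverse function theorem.

(ii) The pairs $(g,t)$ for which a process of duration $t$ leads from $(e,\bar v)$ to $(g,\bar v)$ form a subsemigroup of $G\times\R$. Gaits followed by the trim give an interior point $(g_1,t_1)$. By (A2), some $(g_1^{-1},t_2)$ belongs to the semigroup, so $(e,t_1+t_2)$ is an interior point. Taking powers, we obtain loops at $(e,\bar v)$ of every sufficiently large duration. Join the given states through such a loop, using (A2).
\end{proof}

For a character $\chi$, the \emph{rotated cost} of a process is
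\[
I=\int_0^T\ell(z)-\bar\ell-\dd\chi(\xi(z))\,\dd t=J-T\bar\ell-\chi\big(q(0)^{-1}q(T)\big).
\]
It is additive and translation invariant. A gait has $I=h\tilde c(X)$, where $\tilde c(X)=c(X)-\dd\chi(\bar\xi+X)$.

\begin{lemma}\label{lem:transfer}
(i) If $X\in O$ and $\bar\xi+X$ is balanced, then $\limsup_T V_T/T\le\bar\ell+c(X)$.

(ii) Let $\bar\xi$ be balanced and $\dd c(0)=\dd\chi$. There is $C_0$ such that, for all large $T$, some process of duration $T$ from $(e,\bar v)$ to $(e,\bar v)$ has $I\le C_0$. If $G$ is tame, the same holds for every endpoint $(g,\bar v)$, with $C_0$ independent of $g$ and with $T$ large in terms of $g$.
\end{lemma}
\begin{proof}
Let $a=\exp h(\bar\xi+X)$, and suppose that $b_1\cdots b_k=g$ with $\sum d(b_j,a)^2\le\mathcal E$. Each $b_j$ in a fixed small ball around $a$ is realized by a gait with parameter $X_j$, and $\sum|X_j-X|^2\le C\mathcal E$. At most $C\mathcal E$ of the $b_j$ remain. They lie in a compact set, and we realize each of them in a fixed time $\tau$ by Lemma~\ref{lem:steer}(ii).

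Given $T$, take $k=\lfloor (T-(C\mathcal E+1)\tau)/h\rfloor$ and spend the remaining time, which is bounded and at least $\tau$, on a loop. This gives a process of duration $T$ from $(e,\bar v)$ to $(g,\bar v)$ with $T/h+O(1)$ gaits and
\[
I\le h\sum_j\tilde c(X_j)+O(1).
\]
The constants depend on $\mathcal E$ but not on $g$ or $T$. Theorem~\ref{thm:closing} provides a bound $\mathcal E$ for all large $k$.

For (i), take $\chi=0$ and $g=e$. By the Cauchy--Schwarz inequality, $I\le Tc(X)+O(\sqrt T)$. Now attach $x_0$ and $x_1$. For (ii), take $X=0$ and note that $\tilde c(X_j)\le C|X_j|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a turnpike is balanced, and $V_T/T\to\bar\ell$.} Take a $1$-optimal process for each large $T$. The turnpike property gives $\int_0^T|z-\bar z|\,\dd t=o(T)$, and hence $V_T/T\to\bar\ell$. For integer $T$, sampling with \eqref{eq:sample} gives $\mathcal E_T(\bar\xi,q(0)^{-1}q(T))=o(T)$. By Theorem~\ref{thm:closing}(b), $\bar\xi$ is balanced.

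\emph{Step 2: sufficiency.} Let $\bar\xi$ be balanced and the OCP dissipative with character $\chi$. Applying \eqref{eq:diss} to gaits gives $\tilde c\ge0=\tilde c(0)$, so $\dd c(0)=\dd\chi$. Lemmas~\ref{lem:transfer}(ii) and~\ref{lem:steer}(ii) yield $V_T\le T\bar\ell+C$ for large $T$, and \eqref{eq:diss} yields $V_T\ge T\bar\ell-C$.

In the strict case, \eqref{eq:diss} now gives $\alpha(\varepsilon)\mu[\Theta(\varepsilon)]\le C+\delta$ for $\delta$-optimal processes, after enlarging $C$ to cover short horizons. The constants are uniform on compact sets of boundary states. With Step 1, this proves (a).

\emph{Step 3: dissipativity from $V_T/T\to\bar\ell$.} Let $G$ be tame and $\bar\xi$ balanced. By Lemma~\ref{lem:transfer}(i), $c\ge0$ on the balanced elements of $O$. So $\dd c(0)$ vanishes on $\bigcap_\chi\ker\dd\chi$, which means that $\dd c(0)=\dd\chi$ for some character $\chi$. We fix this $\chi$.

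By (A2) and Lemma~\ref{lem:transfer}(ii), every process can be translated and extended to a loop at $(e,\bar v)$ while $I$ increases by at most a constant $C_1$. A loop with $I<0$ could be repeated and would give $\limsup V_T/T<\bar\ell$. Therefore
\begin{equation}\label{eq:lower}
I\ge-C_1\quad\text{for every process.}
\end{equation}
Let $s(v)$ be the supremum of $-I$ over all processes with $v(0)=v$, including the one of duration zero. Then $0\le s\le C_1$, and concatenation gives $s(v(T))-s(v(0))\le I$. This is dissipativity, and (c) follows with Step 2.

\emph{Step 4: strictness.} Let $G$ be tame and assume the turnpike property. Steps 1 and 3 apply. As in Step 3, each process with $I\le1$ can be translated and extended to a process from $x_0$ to $x_1$ whose rotated cost is below a fixed constant. By \eqref{eq:lower}, the extension is $\delta$-optimal for a fixed $\delta$. Hence there are $\nu_j\ge1$ such that $\mu[\Theta(1/j)]<\nu_j$ whenever $I\le1$.

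Now cut an arbitrary process into $\lfloor\mu[\Theta(1/j)]/\nu_j\rfloor$ pieces that each meet $\Theta(1/j)$ in measure $\nu_j$, and a remainder. Each piece has $I>1$, and the remainder obeys \eqref{eq:lower}. So
\[
I\ge\mu[\Theta(1/j)]/\nu_j-1-C_1 .
\]
Multiply by $2^{-j}$ and sum over $j\ge1$. This gives $I-\int\alpha(|z-\bar z|)\,\dd t\ge-1-C_1$ with
\[
\alpha(r)=\sum_{j\ge1}\frac{1}{2^{j}\nu_j}\,\frac{(r-1/j)_+}{1+(r-1/j)_+}.
\]
The construction of $s$ in Step 3, applied to $I-\int\alpha$, proves strict dissipativity. With (a), this proves (b).

\emph{Step 5.} For (d), Lemma~\ref{lem:tame} provides an unbalanced $X\in[\fk g,\fk g]$. The fully actuated system with $\ell=|v-X|^2+|u|^2$ is strictly dissipative at $(X,0)$, and every $\dd\chi$ vanishes on $X$. By Step 1 there is no turnpike at $(X,0)$.
\end{proof}

\begin{rem}
Let $G$ be tame. By (b), the turnpike property for one pair of boundary states implies it for all. Applying \eqref{eq:diss} to trims shows that a turnpike is the unique solution of
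\[
\min\ \ell(z)\quad\text{subject to}\quad z\in\mathbb V\times\mathbb U,\quad f(z)=0,\quad \dd\chi(\xi(z))=0\ \text{ for all characters }\chi .
\]
The character in the storage function is a multiplier for the last constraint. Moreover, suppose that minimizers exist for all large $T$ and that the turnpike bound is known only for them. Then Steps 1 and 3 still show that $\bar\xi$ is balanced and that the OCP is dissipative.
\end{rem}

\section{Closing of Trims}\label{sec:closing}

\subsection{The Obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:closing}(b)]
Let $a=\exp X$ and $\rho(a)>0$, where $\rho$ has defect $\Delta$. Choose $n$ with $\rho(a^n)\ge\Delta+2$, and group the $b_j$ into blocks of length $n$. By continuity, a block of small energy has a product with $\rho\ge\Delta+1$. Since $|\rho(b)|\le C(1+d(e,b))$, it follows that a block of any energy $\mathcal E$ has a product with $\rho\ge\Delta+1-C\mathcal E$. Adding up gives $\rho(g)\ge\lfloor k/n\rfloor-C\mathcal E_k(X,g)-C$.
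\end{proof}

For the other parts we work with curves. Let $\Xi\subset\fk g$ be a finite set of \emph{drifts}. We call $g$ \emph{$(T,C)$-reachable} if some curve $\gamma$ leads from $e$ to $g$ in time $T$ and has the following form. It makes at most $C$ jumps $\gamma\mapsto\gamma c$, each with $d(e,c)\le C$. Between the jumps $\gamma^{-1}\dot\gamma=Y+w$, where $Y$ takes values in $\Xi$ and switches at most $C$ times, and $\|w\|_{L^2}\le C$.

Products of reachable elements are reachable, with the times added. An arc with drift $\Ad_cX$ can be replaced by an arc with drift $X$ between the jumps $c$ and $c^{-1}$. So if $\Xi$ consists of conjugates of $X$, we may replace it by $\{X\}$ and enlarge $C$. In that case \eqref{eq:sample} bounds $\mathcal E_k(X,g)$ in terms of $C$ for every $(k,C)$-reachable $g$.

\subsection{Solvable Groups}

\begin{prop}\label{prop:solv}
Let $B$ be a connected solvable Lie group. Let $X_1,\dots,X_m\in\fk b$ be such that each $\ad X_j$ has real eigenvalues and $\sum a_jX_j\in[\fk b,\fk b]$, where $a_j>0$ and $\sum a_j=1$. Then there are a finite set $\Xi$ of conjugates of the $X_j$ and a constant $C$ such that every $g\in B$ is $(T,C)$-reachable for all $T$ that are large in terms of $g$.
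\end{prop}

The proof has three parts. We first keep errors of polynomial size in the exponentially expanding directions. We then steer exactly modulo these directions. Finally we use the expansion to remove the remaining error.

\paragraph{Coordinates.}
We may assume that $B$ is nontrivial and simply connected, and we use its nilshadow \cite{AG,DER}. Let $\fk h$ be a Cartan subalgebra, with generalized root spaces $\fk b^\lambda\subset\fk b_{\mathbb C}$. Each root $\lambda$ extends to a linear form on $\fk b$ that vanishes on $[\fk b,\fk b]$, and the numbers $\lambda(x)$ are the eigenvalues of $\ad x$. Let $D(x)$ act on $\fk b^\lambda$ as multiplication by $\lambda(x)$. Then
\[
[x,y]_*=[x,y]-D(x)y+D(y)x
\]
is a nilpotent Lie bracket, and each $D(x)$ is a derivation of both brackets. If $*$ denotes the Campbell--Hausdorff product of $[\,,]_*$, then $B$ is the space $\fk b$ with the product $xy=x*e^{D(x)}y$.

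A curve $\gamma$ that starts at the identity and has velocity $\gamma^{-1}\dot\gamma=\zeta$ has $*$-velocity $e^{D(\gamma)}\zeta$, and $\lambda(\gamma(t))=\int_0^t\lambda(\zeta)$. We write $\Pi(\zeta)$ for its endpoint.

Let $\Omega$ be the set of nonzero forms $\operatorname{Re}\lambda$. Grouping the roots by their real parts gives a grading $\fk b=\fk b_0\oplus\bigoplus_{\omega\in\Omega}\fk b_\omega$. Call $H\in\fk b$ \emph{regular} if $\omega(H)\ne0$ for all $\omega\in\Omega$. Let $\vartheta(x)$ be the automorphism that acts on $\fk b^\lambda$ by $e^{i\operatorname{Im}\lambda(x)}$. The closure $\TT$ of $\vartheta(\fk b)=\vartheta(\fk h)$ is a torus. It fixes $\fk h$ pointwise, and $\lambda\circ\theta=\lambda$ for $\theta\in\TT$. We use a $\TT$-invariant Euclidean norm on $\fk b$.

Let $E$ be the subalgebra generated by the $\fk b_\omega$, $\omega\in\Omega$. It is a $D$-invariant ideal for both brackets, and $D(y)=0$ for $y\in E$. Hence $E$ is a nilpotent normal subgroup on which the two products agree, and its cosets are the sets $x+E$. The space $\fk b_0$ is also a subgroup. Within $E$, and within $\fk b_0$, the norms of products and inverses are polynomially bounded in the norms of the factors. Finally,
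\begin{equation}\label{eq:conj}
p\,y\,p^{-1}=e^{\omega(p)}\,e^{\ad_*p}\,\vartheta(p)\,y\in\fk b_\omega\qquad(p\in\fk b_0,\ y\in\fk b_\omega).
\end{equation}

\paragraph{Errors of polynomial size.}
For $L\ge4$ and $t\in[0,L]$, let $t'=\min\{t,L-t\}$. Put $\sigma_L(t)=(1+t')^{-3/4}$ if $t'\le\sqrt L$, and $\sigma_L(t)=0$ otherwise. Then
\begin{equation}\label{eq:sigma}
\int_0^L\sigma_L^2\le4,\qquad 4(t^{1/8}-1)\le\int_0^t\sigma_L\le4\big((1+t)^{1/4}-1\big)\quad(t\le L/2),\qquad \int_0^L\sigma_L\le 8L^{1/8}.
\end{equation}
Thus $\sigma_L$ has bounded energy, but its integral grows faster than any logarithm.

\begin{lemma}\label{lem:spike}
Let $H$ be regular and $M\ge1$. There is $C$ with the following property. If $L\ge C$ and a measurable $\zeta:[0,L]\to\fk b$ satisfies
\[
|\zeta|\le M,\qquad \sgn(\omega(H))\,\omega(\zeta)\ge\sigma_L/M\quad(\omega\in\Omega),
\]
then $\Pi(\zeta)=c\,p\,c'$, where $c,c'\in E$ have norm at most $C$, and $p\in\fk b_0$ satisfies $|p|\le L^C$ and $|\omega(p)|\ge L^{1/8}/C$ for all $\omega\in\Omega$.
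\end{lemma}
\begin{proof}
Split $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in\fk b_0$ and $\zeta_1\in\bigoplus_{\omega\in\Omega}\fk b_\omega$. Let $p(t)\in\fk b_0$ be the curve with velocity $\zeta_0$ that starts at the identity. Its $*$-velocity is bounded, so $|p(t)|\le C(1+t)^C$. For $y(t)\in E$, the curve $p(t)y(t)$ has velocity $\zeta$ if and only if
\[
\dot y=-D(\zeta)y+\mathcal R,\qquad \mathcal R=[y,\zeta_0]_*+\frac{\ad y}{1-e^{-\ad y}}\,\zeta_1 .
\]
Filter $E$ by its intersections with the lower central series of $[\,,]_*$, and choose $D$-invariant complements. This splits $y$ into components $y_{k,\omega}$ of level $k$ and weight $\omega\in\Omega\cup\{0\}$. The component $\mathcal R_{k,\omega}$ is a polynomial, with bounded coefficients, in the components of level less than $k$.

We construct a solution on $[0,L/2]$ with $|y(t)|\le C(1+t)^C$ by induction on $k$. Suppose that $|\mathcal R_{k,\omega}(t)|\le C(1+t)^j$. If $\omega(H)\ge0$, impose $y_{k,\omega}(0)=0$. Then $|y_{k,\omega}(t)|\le\int_0^t|\mathcal R_{k,\omega}|$. If $\omega(H)<0$, impose $y_{k,\omega}(L/2)=0$. Then
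\[
|y_{k,\omega}(t)|\le C\int_t^{L/2}\exp\Big(-\frac1M\int_t^s\sigma_L\Big)(1+s)^j\,\dd s\le C(1+t)^{2j+2},
\]
because \eqref{eq:sigma} gives $\int_t^s\sigma_L\ge2s^{1/8}$ for $s\ge2^8(1+t)^2$.

Consequently $\Pi(\zeta|_{[0,L/2]})=c_1p_1y_1$. Here $c_1=y(0)^{-1}$ is bounded, while $p_1\in\fk b_0$ and $y_1\in E$ have norm at most $L^C$. The same argument for $-\zeta(L-t)$ and $-H$ gives $\Pi(\zeta|_{[L/2,L]})^{-1}=c_2p_2y_2$.

Let $\fk b_\pm$ be the sum of the $\fk b_\omega$ with $\pm\omega(H)>0$. The product map $\fk b_-\times(E\cap\fk b_0)\times\fk b_+\to E$ is triangular with respect to the filtration, so it has a polynomial inverse. Write $y_1y_2^{-1}=y_-y_0y_+$ accordingly. Then
\[
\Pi(\zeta)=\big(c_1\,p_1y_-p_1^{-1}\big)\,\big(p_1y_0p_2^{-1}\big)\,\big(p_2y_+p_2^{-1}\,c_2^{-1}\big).
\]
By \eqref{eq:conj} and \eqref{eq:sigma}, both $p_1y_-p_1^{-1}$ and $p_2y_+p_2^{-1}$ have norm at most $L^Ce^{-L^{1/8}/C}$. Take $p=p_1y_0p_2^{-1}$, and note that $\omega(p)=\int_0^L\omega(\zeta)$.
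\end{proof}

\paragraph{Steering modulo $E$.}

\begin{lemma}\label{lem:mod}
There are $\Xi$ as in Proposition~\ref{prop:solv} and constants $n,C$ with the following property. For every $g\in B$ and all large $T$, there are $p_1,\dots,p_n\in\fk b_0$ and times $L_i$ with $\sum L_i=T$ such that $p_i$ is $(L_i,C)$-reachable and
\[
p_1\cdots p_n\in gE,\qquad |p_i|\le T^C,\qquad |\omega(p_i)|\ge T^{1/8}/C\quad(\omega\in\Omega).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a homogeneous model.} We lift to a free nilpotent algebra with weighted dilations, as is customary in local controllability \cite{Sussmann}. Let $\fk q=\fk b/E$, with the bracket $[\,,]_*$. On $\fk q$ we have $e^{D(x)}=\vartheta(x)$. So a curve with velocity $\zeta$ projects to a curve in $\fk q$ with $*$-velocity $\theta(t)\zeta(t)$, where $\theta(t)=\vartheta(\int_0^t\zeta)$.

Let $\bar X=\sum_j a_j\int_\TT\theta X_j\,\dd\theta\in\fk q$. We have $[\fk b,\fk b]\subset[\fk b,\fk b]_*+D(\fk b)\fk b$, and averaging annihilates $D(\fk b)\fk q$. Hence $\bar X\in[\fk q,\fk q]_*$. The vectors $\theta X_j-\bar X$ have mean zero for a measure of full support, so the convex cone they generate is a linear space $W_2$. Let $W_1$ be a copy of $\fk b$.

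Let $\fk f$ be the free nilpotent Lie algebra on the abstract direct sum $W_1\oplus W_2$, of step at least $2$ and at least that of $\fk q$. We regard it as a group under its Campbell--Hausdorff product. Let $\pi:\fk f\to\fk q$ be the natural surjection, and let $\delta_r$ be the automorphism that multiplies $W_1$ by $r$ and $W_2$ by $r^2$. Choose $\hat X\in[W_1,W_1]$ with $\pi\hat X=\bar X$, and put
\[
Z(\theta,j)=(\theta X_j-\bar X)+\hat X\in W_2\oplus[W_1,W_1].
\]
Then $\pi Z(\theta,j)=\theta X_j$ and $\delta_rZ(\theta,j)=r^2Z(\theta,j)$. We call these elements \emph{cruise letters}, and we call the regular elements of $W_1$ \emph{shift letters}.

\emph{Step 2: a closed word.} We claim that there are letters $Z_1,\dots,Z_n$ and $s^0\in(0,\infty)^n$ such that
\[
\Psi(s)=(s_1Z_1)*\dots*(s_nZ_n)
\]
vanishes at $s^0$ and is a submersion there. The values of all words with positive coefficients form a semigroup $\Sigma$, which maps onto $\fk f/[\fk f,\fk f]$. In particular the letters generate $\fk f$, so some word is a submersion at a point with positive coordinates \cite{Krener}. It suffices to show that $\Sigma=\fk f$, since we can then append a word for the inverse.

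This is the controllability criterion of \cite{HHL}; we recall the argument. By induction on the step, $\Sigma$ maps onto $\fk f/\fk z$, where $\fk z$ is the last nonzero term of the lower central series. For $x\in\fk f$ and $y$ in the preceding term, choose $x_\pm,y_\pm\in\Sigma$ congruent to $\pm x,\pm y$ modulo $\fk z$. Then $x_+^ky_+^kx_-^ky_-^k=k^2[x,y]+O(k)$ lies in $\Sigma\cap\fk z$. So this additive semigroup lies in no half-space of $\fk z$. As it has interior points in $\fk z$, it equals $\fk z$.

We fix a compact set $P\subset(0,\infty)^n$ that $\Psi$ maps homeomorphically onto a ball $\{|x|\le\varrho\}$.

\emph{Step 3: the velocities.} Let $\eta\in(0,1)$, to be chosen below, and let $H_0$ be regular. By density, there are finitely many $c_l\in\fk h$ and a continuous partition of unity $(\phi_l)$ on $\TT$ such that $\|\theta\,\vartheta(c_l)-\mathrm{id}\|\le\eta$ whenever $\phi_l(\theta)>0$. Let $\Xi$ consist of the $X_j$ and the $e^{\ad c_l}X_j$. Choose $\kappa>0$ such that $\kappa|\omega(H)|\le|\omega(X_j)|/4$ whenever $\omega(X_j)\neq0$, for $H=H_0$ and for every shift letter $H$ of the word.

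For $s\in P$, put $\tau_i=s_i$ for cruise letters and $\tau_i=\eta s_i$ for shift letters. Define $r>0$ and $L_i$ by $r^2\sum\tau_i=T$ and $L_i=r^2\tau_i$. The velocity $\zeta$ on $[0,T]$ consists of $n$ blocks of lengths $L_i$. In block $i$, we write $\sigma$ for $\sigma_{L_i}$ in the local time of the block.
\begin{itemize}
\item If $Z_i=H$ is a shift letter, put
\[
\zeta=X_1+\Big(\frac1{\eta r}+\kappa\sigma\Big)\theta(t)^{-1}H .
\]
This definition is not circular, because $\lambda(\theta^{-1}H)=\lambda(H)$.
\item If $Z_i=Z(\theta_i,j)$, put $\zeta=X_j+\kappa\sigma H_0$ during the first and the last $\sqrt{L_i}$ time units. Let $\theta'$ be the value of $\theta(t)$ at the end of the first of these layers. Between the layers, $\zeta$ takes the constant values $e^{\ad c_l}X_j$ in a fixed order, the $l$-th for the fraction $\phi_l(\theta_i^{-1}\theta')$ of the time. There $\theta(t)\equiv\theta'$, since all $\lambda(X_j)$ are real.
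\end{itemize}
The $L^2$ norm of the deviation from the drifts is bounded independently of $T$ and $s$. For large $T$, every block satisfies the hypothesis of Lemma~\ref{lem:spike} with a fixed $M$, for the regular element $X_1+\kappa H$ or $X_j+\kappa H_0$, respectively.

\emph{Step 4: exact closing.} The velocity $\theta(t)\zeta(t)$ is the image under $\pi$ of
\[
\begin{array}{ll}
Z(\theta(t),1)+\big(\frac1{\eta r}+\kappa\sigma\big)H&\text{in a shift block},\\[2pt]
Z(\theta(t),j)+\kappa\sigma\,\theta(t)H_0&\text{in the layers of a cruise block},\\[2pt]
e^{\ad c_l}Z(\theta'\vartheta(c_l),j)&\text{between these layers}.
\end{array}
\]
Here $H$, $\theta(t)H_0$ and $c_l$ are read as elements of $W_1$. The last line uses that $\ad c=\ad_*c+D(c)$, with commuting summands, for $c\in\fk h$. Let $\hat x(s)\in\fk f$ be the endpoint of the lifted curve. It depends continuously on $s$.

Apply $\delta_{1/r}$ to this curve, and reparametrize block $i$ linearly over an interval of length $s_i$. The resulting velocity differs from $Z_i$ in $L^1$ by the following errors:
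\begin{itemize}
\item $O(\eta)$ from the drift in a shift block, and from replacing $\theta'\vartheta(c_l)$ by $\theta_i$;
\item $O(r^{-3/4})$ from the terms with $\sigma$, by \eqref{eq:sigma};
\item $O(1/r)$ from the layers, and from $e^{\ad c_l}$, which becomes $e^{\ad c_l/r}$.
\end{itemize}
The constant in $O(\eta)$ does not depend on $\eta$. The endpoint is a Lipschitz function of the velocity on bounded subsets of $L^1$. Choose $\hat g\in\fk f$ with $\pi\hat g=gE$. Then, uniformly on $P$,
\[
\big|\delta_{1/r}(\hat x(s)-\hat g)-\Psi(s)\big|\le C\eta+o(1)\qquad(T\to\infty).
\]
Fix $\eta$ with $C\eta<\varrho/2$; this choice does not depend on $g$. For large $T$, Brouwer's theorem gives $s\in P$ with $\hat x(s)=\hat g$, that is, $\Pi(\zeta)\in gE$.

Finally, let $p_i$ be the middle factor that Lemma~\ref{lem:spike} gives for block $i$. The outer factors lie in $E$ and are removed by bounded jumps. Since $T/C\le L_i\le T$, the estimates follow.
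\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solv}]
If $\Omega$ is empty, then $E$ is trivial and Lemma~\ref{lem:mod} suffices. Otherwise, call a family of elements depending on $T$ \emph{moderate} if its norm grows at most polynomially in $T$. Let $E=E^{(1)}\supset E^{(2)}\supset\cdots$ be the lower central series of $E$. We prove the following by induction on $k$.
\begin{itemize}
\item[$(P_k)$] There are constants $m',C$ and a moderate family $x$ in $E^{(k)}$ such that, for every $\omega\in\Omega$ and every moderate family $y$ in $\fk b_\omega$, the product $yx$ is $(m'T,C)$-reachable for large $T$.
\end{itemize}

Apply Lemma~\ref{lem:mod} with $g=e$. For each $\omega$ we have $\sum_i\omega(p_i)=0$, so some $i$ has $\omega(p_i)\ge T^{1/8}/C$. The cyclic shift $x_\omega=p_i\cdots p_np_1\cdots p_{i-1}$ is moderate and lies in $E\cap\fk b_0$. For moderate $y\in\fk b_\omega$ we have $yp_i=p_i(p_i^{-1}yp_i)$, and the last factor tends to the identity by \eqref{eq:conj}. It therefore costs one bounded jump, and $yx_\omega$ is $(T,C)$-reachable. Conjugation by moderate families in $E\cap\fk b_0$ preserves the moderate families in each $\fk b_\omega$. So $x=\prod_\omega x_\omega$ satisfies $(P_1)$.

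Next, there is a number $N$ such that every moderate family in $E$ is a product of $N$ moderate families, each lying in one of the $\fk b_\omega$. Indeed, $E^{(k)}/E^{(k+1)}$ is spanned by $k$-fold group commutators of basis vectors of the $\fk b_\omega$. These commutators are multilinear modulo $E^{(k+1)}$, so one can match the family level by level.

Given $(P_k)$, write $x^{-N-1}=y_1\cdots y_N$ in this way, and put
\[
x'=x\,(y_1x)\cdots(y_Nx).
\]
Since $x$ is central modulo $E^{(k+1)}$, we have $x'\in E^{(k+1)}$. Moreover, $yx'=(yx)(y_1x)\cdots(y_Nx)$ is a product of $N+1$ reachable factors. This proves $(P_{k+1})$.

For large $k$ we get $x=e$. Hence every moderate family in $E$ is $(Nm'T,C)$-reachable for large $T$, with $C$ independent of the family. Given $g$, apply this to $(p_1\cdots p_n)^{-1}g$, with the $p_i$ from Lemma~\ref{lem:mod}. This family is moderate because $g$ is fixed. So $g$ is $((Nm'+1)T,C)$-reachable for all large $T$, with $C$ independent of $g$.
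\end{proof}

\subsection{General Groups}

We use the Guichardet--Wigner quasimorphisms \cite{GW}, see also \cite[Section~7]{BIW} and \cite{BH}, in the following form. \emph{Let $\tilde S$ be simply connected and semisimple. For every linear form $\psi$ on $\fk k_0$ that vanishes on $[\fk k_0,\fk k_0]$, there is a quasimorphism $\rho$ of $\tilde S$ with $\rho(\exp Y)=\psi(Y)$ for all $Y\in\fk k_0$.}

\begin{proof}[Proof of Theorem~\ref{thm:closing}(a) and (c)]
Put $\fk n=[\fk g,\fk r]$, $\fk m=\fk k_0+\fk r$ and $\fk b=\fk a+\fk u+\fk r$. The algebra $\fk b$ is solvable; let $B$ be its analytic subgroup. The ideal $\fk n$ is nilpotent and acts trivially on the composition factors of the adjoint representation. We are free to replace $X$ by a conjugate.

\emph{Step 1: a compact part of $X$.} Write $G=\tilde G/\Gamma$ with $\tilde G=\tilde S\ltimes\tilde R$ simply connected. The closed, simply connected subgroup $\tilde M=\tilde K_0\ltimes\tilde R$ contains the center of $\tilde G$, and hence $\Gamma$. Let $K$ be a maximal compact subgroup of $M=\tilde M/\Gamma$ whose Lie algebra $\fk k$ contains the compact semisimple algebra $[\fk k_0,\fk k_0]$. Since $K$ is a deformation retract of $M$, the group $\Gamma$ lies in the analytic subgroup of $\tilde M$ with Lie algebra $\fk k$.

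Let $\psi$ be a linear form on $\fk m$ that vanishes on $\fk k+\fk n$. Pull back to $\tilde G$ the quasimorphism of $\tilde S$ associated with $\psi|_{\fk k_0}$, and add the character of $\tilde G$ with differential $0\oplus\psi|_{\fk r}$. The sum $\rho_\psi$ restricts on $\tilde M$ to the homomorphism with differential $\psi$. So it vanishes on the central subgroup $\Gamma$ and descends to $G$.

By the Jordan decomposition in $\fk s$, we may assume that $X=X_{\rm e}+X_{\rm s}+X_{\fk r}$ as follows: $X_{\rm e}\in\fk k_0$, the element $X_{\rm s}\in\fk s$ commutes with $X_{\rm e}$ and is conjugate into $\fk a+\fk u$, and $X_{\fk r}\in\fk r$. As $X$ is balanced,
\[
0=\rho_\psi(\exp X)=\psi(X_{\rm e}+X_{\fk r})
\]
for all $\psi$ as above. Hence $X_{\rm e}+X_{\fk r}\in\fk k+\fk n$, and we can write
\[
X=X_{\fk k}+X',\qquad X_{\fk k}\in\fk k,\qquad X'\in X_{\rm s}+\fk n,\qquad [X_{\fk k},X']\in\fk n .
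\]
Every element of $X_{\rm s}+\fk n$ has real $\ad$-eigenvalues.

If $G$ is tame, each $\rho_\psi$ is a character, so each $\psi$ vanishes on $\fk k_0$. Then $\fk m=\fk k+\fk r$ and $M=KR$. Therefore
\begin{equation}\label{eq:KB}
G=KB\qquad\text{if $G$ is tame.}
\end{equation}

\emph{Step 2: removing the compact part.} The map $\ad X_{\fk k}$ is semisimple with imaginary eigenvalues. So $X'=X_0+Y$, where $X_0\in X_{\rm s}+\fk n$ commutes with $X_{\fk k}$ and $Y\in[X_{\fk k},\fk n]$.

Suppose that $Y\in[X_{\fk k},\fk n^{(k)}]$, where $\fk n^{(k)}$ is the lower central series. The eigenvalues of $\ad(X_{\fk k}+X_0)$ on this space have nonzero imaginary part. Hence $Y=[X_{\fk k}+X_0,Y']$ for some $Y'\in\fk n^{(k)}$, and
\[
e^{\ad Y'}X\equiv X_{\fk k}+X_0\pmod{\fk n^{(k+1)}}.
\]
Splitting the new remainder and repeating, we reach $X=X_{\fk k}+X_0$ with commuting summands and $X_0\in X_{\rm s}+\fk n$.

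Multiplying a curve on the right by $\exp(tX_{\fk k})\in K$ turns the drift $X_0$ into $X$. It conjugates the jumps and $w$ by elements of $K$, and it changes the endpoint by one bounded jump. Thus reachability with drift $X_0$ implies reachability with drift $X$, with a uniform change of constants.

\emph{Step 3: conjugates of $X_0$ in $\fk b$.} Write $\fk s=\fk s_{\rm c}\oplus\fk s_{\rm nc}$ for the compact and noncompact parts, and $X_0=X_{\rm s}+Y$ with $Y\in\fk n$. Then $X_{\rm s}\in\fk s_{\rm nc}$, and its hyperbolic part is conjugate to some $A_0\in\fk a$.

For each $w$ in the Weyl group there is $g_w\in S_{\rm nc}$ with $\Ad(g_w)X_{\rm s}\in wA_0+\fk u$. Indeed, first move the hyperbolic part to $wA_0$. Then move the nilpotent part into $\fk u$ within the reductive centralizer of $wA_0$.

A linear form on $\fk r$ that is annihilated by $\fk a+\fk u$ is a highest weight vector of weight zero for the restricted roots, so it is annihilated by $\fk s_{\rm nc}$. Hence $[\fk s_{\rm nc},\fk r]\subset[\fk b,\fk b]$. Also $\fk u\subset[\fk b,\fk b]$. For $k$ in the compact group $S_{\rm c}$, the conjugate $\Ad(g_wk)X_0$ therefore lies in $\fk b$, and
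\[
\Ad(g_wk)X_0\equiv wA_0+\Ad(k)Y\pmod{[\fk b,\fk b]}.
\]
The average of $wA_0$ over $w$ is zero. Averaging over $k$ annihilates $[\fk s_{\rm c},\fk r]$ and preserves $[\fk s_{\rm nc}+\fk r,\fk r]\subset[\fk b,\fk b]$, and these two spaces span $\fk n$. By Carath\'eodory's theorem, a convex combination of finitely many of these conjugates lies in $[\fk b,\fk b]$.

Proposition~\ref{prop:solv} now applies. With Step 2 and one more jump, there is $C$ such that every $g\in KB$ is $(T,C)$-reachable with drift $X$ for large $T$. By \eqref{eq:KB}, this proves (c). For (a), reach $e$ and then jump to $g$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

In all examples, $\mathbb V=\mathbb U$ is a large ball centered at $0$, and $\dot v=u$.

\paragraph{A line and a car.}
Let $G=\R$, $\dot q=v$ and $\ell=(v-1)^2+u^2$. The OCP is strictly dissipative at $(1,0)$ with zero storage, but this trim is not balanced and is not a turnpike. So, for a fixed terminal configuration, the sufficient condition in \cite[Proposition~9]{FFOW} needs the additional hypothesis $\bar v=0$. The actual turnpike is $(0,0)$, with storage $\chi(q)=-2q$.

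Now let $G=\mathrm{SE}(2)$, with forward speed $v_1$, turning rate $v_2$, no lateral velocity, and $\ell=(v_1-1)^2+v_2^2+|u|^2$. Assumptions (A1) and (A2) hold for straight motion at unit speed, and $G$ has no nonzero character. This motion is therefore a turnpike for all boundary states.

\paragraph{The bound on $\nu$ is sharp.}
Take the fully actuated system on the Heisenberg group, with central trim velocity $\bar v=(0,0,1)$, cost $\ell=|v-\bar v|^2+|u|^2$ and $x_0=x_1$. Theorem~\ref{thm:main} gives $\nu=O(\varepsilon^{-2})$.

For a $1$-optimal process, the planar projection is a closed curve whose signed area has modulus $\int v_3\,\dd t=T+O(\sqrt T)$. By the isoperimetric inequality, its length is at least $\sqrt T$ for large $T$. On the other hand, this length is at most $\int_0^\infty\mu[\Theta(\varepsilon)]\,\dd\varepsilon$, which would be $o(\sqrt T)$ if $\nu=o(\varepsilon^{-2})$. So the order $\varepsilon^{-2}$ cannot be improved. In particular, the hyperbolic bound $C/T$ found in the example of \cite{FFOW}, which gives $\nu=O(1/\varepsilon)$, fails here.

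\paragraph{Pointwise estimates can fail.}
On the Poincar\'e group of the Minkowski plane, the kinematics are
\[
\dot q_0=v_0,\qquad \dot q_1=e^{q_0}v_1,\qquad \dot q_2=e^{-q_0}v_2 .
\]
The velocity $\bar v=(0,1,1)$ lies in $[\fk g,\fk g]$. For $\ell=|v-\bar v|^2+|u|^2$ it is thus a turnpike.

Let $q(0)=q(T)=e$, fix $t_0$, and suppose that $|v-\bar v|\le1/2$ on $[t_0,T-t_0]$. Then $q_1+q_2$ grows at rate at least $1$ on this interval, while its change on the two boundary intervals is bounded independently of $T$. This is impossible for large $T$. Hence every feasible process performs a maneuver in the interior of the horizon.

\paragraph{Dissipativity is not always necessary.}
Let $G$ be the universal cover of $\mathrm{SL}_2(\R)$. It acts on the line from the right, and $\fk g$ consists of the vector fields $(v_0+v_1\cos\varphi+v_2\sin\varphi)\partial_\varphi$. Take the fully actuated system with
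\[
\ell=(v_0-1)^2+(v_1-\tfrac12)^2+v_2^2+|u|^2,\qquad \bar v=(\tfrac34,\tfrac34,0),\qquad x_0=x_1=(e,\bar v).
\]
Then $\bar\ell=1/8$. With $r=(v_1^2+v_2^2)^{1/2}$,
\[
\ell-\tfrac18+\tfrac12(v_0-r)=(v_0-\tfrac34)^2+(r-\tfrac34)^2+(r-v_1)+|u|^2=:F(z),
\]
and $F>0$ except at $\bar z$. Along the orbit of a point of the line we have $\dot\varphi\ge v_0-r$. So loops satisfy $\int(v_0-r)\,\dd t\le0$, and hence $J-T/8\ge\int F\,\dd t$.

The subalgebra $\{v_0=v_1\}$ is solvable and contains $\bar v$ as a commutator. On it, $\ell-\frac18=2(v_0-\frac34)^2+v_2^2+|u|^2$. Theorem~\ref{thm:main}(a), applied to the corresponding subgroup, gives $V_T\le T/8+C$ for large $T$. Thus $\bar z$ is a velocity turnpike. However, $G$ has no nonzero character, and the trim $(1,\frac12,0)$ has cost $0<\bar\ell$. So the OCP is not dissipative at $\bar z$.

\section{Conclusions}\label{sec:end}

For fixed boundary states, and under (A1) and (A2), we have characterized measure velocity turnpikes of near-optimal solutions for all connected matrix groups: the trim must be balanced and strictly dissipative, with a storage function that is invariant up to a character. On general connected Lie groups, quasimorphisms decide whether strict dissipativity produces a turnpike. Two questions remain open. The first is whether a converse holds on groups that are not tame when quasimorphisms are admitted in the storage, as the last example suggests. The second is how the characterization changes when the terminal configuration moves with the horizon.

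\end{document}
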